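# Near-Global Minimization of Nonconvex Wavelet Criteria in Polynomial Time

Claude

*Autonomous unpublished manuscript*

Wavelet regression with a concave penalty reduces to thresholding when the data are equispaced and the loss is quadratic. Otherwise it is a high-dimensional nonconvex problem, usually treated by local methods. We show that, for one covariate, the problem has a polynomial-time approximation scheme. The result covers every design on a dyadic grid, every compactly supported orthonormal wavelet transform, every sum of Lipschitz losses, and every nondecreasing subadditive penalty, including SCAD. Up to an additive $\delta$, the computed estimate beats each coefficient vector of norm at most $B$ once that vector's penalty is multiplied by $1+\varepsilon$. The running time is $M^{O(\log(1/\varepsilon))}$, where $M$ is the product of the grid size, $B$, the Lipschitz constant, and $1/\delta$. Under the exponential time hypothesis, this exponent has optimal order over the stated class of losses, already for SCAD with any Daubechies wavelet other than Haar. Under the same hypothesis and for the same wavelets, $\varepsilon$ cannot be set to zero in polynomial time even for least squares. With Gaussian errors, the computed SCAD estimator satisfies an oracle inequality on every design of distinct grid points.

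KEY WORDS: Approximation scheme; Dynamic programming; Exponential time hypothesis; Irregular designs; Penalized likelihood; SCAD; Wavelets.

## 1. INTRODUCTION

Antoniadis and Fan (2001) proposed a general way to use wavelets with irregularly spaced data. The $n$ design points are placed on a grid of size $N=2^J$, the regression function is represented by all $N$ of its wavelet coefficients, and these are estimated by minimizing

$$
2^{-1}\|Y-A\theta\|^2+\sum_\mu p(|\theta_\mu|). \tag{1.1}
$$

Here $A$ consists of the rows of the inverse wavelet transform at the design points, and $p$ is a concave penalty such as the smoothly clipped absolute deviation (SCAD) penalty. Any negative log-likelihood may replace the sum of squares. The obstacle they identified was computation. They offered a one-step estimator and the graduated nonconvexity algorithm of Blake and Zisserman (1987), with no bound on the distance to the global minimum. Solo, in the published discussion, asked how a limit of their iteration is related to the true optimizer.

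Later work has mostly restricted the problem. Convex penalties can be handled by iterative thresholding (Daubechies, Defrise, and De Mol 2004; Haris, Simon, and Shojaie 2018). Local solutions for concave penalties are statistically accurate under conditions of restricted eigenvalue type (Fan, Xue, and Zou 2014; Loh and Wainwright 2015). The matrix in (1.1) need not satisfy such conditions, since its columns can vanish or be proportional. For general matrices, the problem is NP-hard (Huo and Chen 2010), even to approximate (Chen et al. 2017).

The closest earlier work is by Guha and Harb (2008), who used dynamic programming over discretized scaling coefficients to find nearly best $k$-term wavelet approximations in $\ell_p$ norms. Their scheme takes polynomial time for the Haar basis and quasi-polynomial time for other compactly supported wavelets. It fixes the number of terms and approximates the error, whereas we leave the loss uninflated and approximate the penalty. Dynamic programming also applies to recursive partitions (Donoho 1997) and to certain sparse quadratic problems of bounded treewidth (Bienstock and Chen 2024; Bhathena et al. 2026). Smooth wavelets fall outside these settings. Wherever the interval is cut, on the order of $\log N$ wavelets cross the cut, and recording their coefficients accurately takes on the order of $\log^2N$ bits.

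We show that, for polynomially bounded inputs, $O\{\log N\log(1/\varepsilon)\}$ bits suffice if the penalty may be overcharged by a fraction $\varepsilon$. To our knowledge, this gives the first polynomial-time approximation scheme for (1.1) with smooth wavelets and an unrestricted design. It applies equally to nonquadratic and nonconvex Lipschitz losses. The time is polynomial in the magnitudes of the inputs, including a bound on the norm of the competing vector. We also prove a matching conditional lower bound for that class of losses.

Section 2 states the main theorem, and Section 3 describes the algorithm. Section 4 gives an oracle inequality for its output. Lower bounds are in Section 5, and remaining questions are in Section 6. Proofs are collected in the appendixes.

## 2. MINIMIZATION OF REGULARIZED WAVELET CRITERIA

### 2.1 Wavelets, Losses, and Penalties

Regard the grid as the circle $\mathbb Z_N$, with $N=2^J\ge2$, and put $N_j=2^{J-j}$. Let $(h_l)_{l=0}^w$ and $(g_l)_{l=0}^w$ be the filters of an orthonormal wavelet transform. Starting from the unit vectors $\phi_{J,k}=e_k$, define

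$$
\phi_{j,k}=\sum_{l=0}^wh_l\phi_{j+1,2k+l},\qquad \psi_{j,k}=\sum_{l=0}^wg_l\phi_{j+1,2k+l},
$$

with periodic indices. Both vectors vanish outside their *cell* $\{kN_j,\dots,(k+w)N_j-1\}$, which contains the cells of all terms on the right. Let $V_j$ be the span of the $\phi_{j,k}$.

Write $\{\psi_\mu\}$ for the orthonormal basis formed by $\phi_{0,0}$ and all the $\psi_{j,k}$, and $|\mu|$ for the level of $\psi_\mu$. Let $W$ be the matrix with these rows. The criterion is

$$
F(\theta)=\sum_{t\in\mathbb Z_N}\ell_t\{(W^T\theta)_t\}+P(\theta),\qquad P(\theta)=\sum_\mu p_{|\mu|}(|\theta_\mu|). \tag{2.1}
$$

The function $\ell_t$ is the total loss of the observations at $t$, and it is zero if there are none. We assume the following.

*Condition P.* Each $p_j$ is nondecreasing and subadditive on $[0,\infty)$, with $p_j(0)=0$, and $p_0\le p_1\le\cdots$.

Nondecreasing concave functions vanishing at zero are subadditive. The condition therefore includes the SCAD, hard-thresholding, clipped $L_1$, transformed $L_1$, and $L_0$ penalties, as well as $\lambda x^r$ for $0<r\le1$. It also allows coarse levels to be left unpenalized.

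### 2.2 The Main Result

Below, $\|\cdot\|$ is the Euclidean norm and $C$ denotes constants depending only on the wavelet. An operation is an arithmetic step, a comparison, or an evaluation of some $\ell_t$ or $p_j$.

**Theorem 1.** Assume Condition P. Let $\theta^0$ be any starting value, and let $B,\Lambda\ge1$, $0<\delta\le1$, and $0<\varepsilon\le1/2$. Suppose that each $\ell_t$ is $\Lambda$-Lipschitz within distance $B+1$ of $(W^T\theta^0)_t$. Put $M=NB\Lambda/\delta$. A deterministic algorithm using at most $M^{C\log(1/\varepsilon)}$ operations returns $\hat\theta$ such that

$$
F(\hat\theta)\le F(\theta)+\varepsilon P(\theta-\theta^0)+\delta\qquad\text{whenever }\|\theta-\theta^0\|\le B. \tag{2.2}
$$

With $M^{C\log N}$ operations, (2.2) can be achieved with $\varepsilon=0$.

For $\theta^0=0$ and nonnegative losses, (2.2) gives the minimum of $F$ over the ball to within a factor $1+\varepsilon$ and an additive $\delta$. It says more, because only the penalty is inflated. This matters statistically: the residual sum of squares is typically of order $n$, so a relative error in it would swamp the estimation error. If $\theta^0$ is a preliminary estimate, the guarantee improves as that estimate approaches the optimum.

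For (1.1) with $\theta^0=0$, one can take $\Lambda=n(B+1)+\sum|Y_i|$. Logistic, quantile, Huber, and Student $t$ losses are also covered. For the penalty $\lambda x^r$, every minimizer of (1.1) has norm at most $\sqrt N(\|Y\|^2/2\lambda)^{1/r}$, so the ball is no restriction. For bounded penalties it is a restriction, although $B$ may be any fixed power of $N$.

## 3. THE ALGORITHM

### 3.1 Arcs and Walls

Let $c=\lceil\log_2w\rceil$ and fix a shift $s\in\mathbb Z_N$. The *arcs* of depth $j$ are the sets $s+\{kN_j,\dots,(k+1)N_j-1\}$. They form a binary tree whose root is the circle and whose leaves are the grid points.

A *cut* is a gap between neighboring grid points. The depth $j(x)$ of a cut $x$ is the least $j\ge1$ for which $x$ separates two arcs of depth $j$. The *wall* at $x$ is

$$
\mathcal W_x=\{\mu:\ |\mu|\ge j(x)+c,\ \text{the cell of }\psi_\mu\text{ crosses }x\}.
$$

A wall has at most $w$ members on each level.

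For $j\ge1$, a cell of level $j+c$ has at most $N_j$ points, so it crosses at most one cut of depth at most $j$. Each index $\mu$ is therefore of exactly one of three kinds.

1. $|\mu|\le c$. We let $I_\mu$ be the root.
2. $|\mu|>c$, and the cell lies in a single arc $I_\mu$ of depth $|\mu|-c$.
3. $\mu$ belongs to exactly one wall $\mathcal W_x$. Its cell lies in the two arcs $I_\mu^-$ and $I_\mu^+$ of depth $|\mu|-c$ that meet at $x$. We let $\psi_\mu^\pm$ be the restrictions of $\psi_\mu$ to these arcs.

The losses on the two sides of a cut are separate. Along the wall, the sides interact through the two partial inner products with $\psi_\mu^\pm$, whose sum is a penalized coefficient.

### 3.2 Short Descriptions of Walls

Fix an integer $R\ge1$ and a precision $0<\eta\le1$. Call $\mu\in\mathcal W_x$ *deep* if $|\mu|\ge j(x)+c+R$. For a coefficient vector $u$, write $\bar u=W^Tu$ and

$$
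T_\mu(u)=\sum_{\nu\in\mathcal W_x,\ |\nu|\ge|\mu|}|u_\nu|.
$$

A *description* of the wall is an array $(a_\mu^-,a_\mu^+,s_\mu)_{\mu\in\mathcal W_x}$ of guessed partial inner products and tolerances.

**Lemma 1.** For each cut $x$, one can list, in $(NB/\eta)^{CR}$ operations, a family $\mathcal D_x$ of descriptions with the following property. For every $u$ with $\|u\|\le B$, some member of $\mathcal D_x$ satisfies

$$
|a_\mu^\pm-\langle\bar u,\psi_\mu^\pm\rangle|\le2s_\mu\qquad(\mu\in\mathcal W_x),
$$

where $s_\mu=\eta$ if $\mu$ is not deep, and $\eta\le s_\mu\le\eta+2T_\mu(u)$ if it is.

This is the main step. The tolerance at a deep level is set by the coefficients at that level and at finer ones. Each level then predicts the next to within its own tolerance, and the numbers of new bits telescope.

Large tolerances cause the penalty to be overestimated. The next lemma bounds the excess by averaging over the shift, a device borrowed from Arora (1998).

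**Lemma 2.** Under Condition P, for every $u$, the average over $s\in\mathbb Z_N$ of $\sum_{\mu\text{ deep}}p_{|\mu|}\{T_\mu(u)\}$ is at most $2w2^{-R}P(u)$.

### 3.3 The Dynamic Program

Set $R=\lceil\log_2(40w/\varepsilon)\rceil$, $\eta=\delta/(17\Lambda N^2)$, and $f^0=W^T\theta^0$.

For an arc $I$ of depth $j$, let $\Pi_I$ be the orthogonal projection onto $V_{\min(J,j+c+1)}$. The projection of a vector supported in $I$ involves at most $2^{c+1}+w$ scaling vectors. Hence there is an explicit lattice set $\mathcal G_I$, of size at most $(CB/\eta)^C$, that approximates $\Pi_I(\bar u1_I)$ within $\eta$ whenever $\|u\|\le B$. For a leaf take $\mathcal G_{\{t\}}=\{ye_t:y\in\eta\mathbb Z,\ |y|\le B\}$.

A *configuration* assigns a summary $q_I\in\mathcal G_I$ to each arc and a description in $\mathcal D_x$ to each cut. It is *feasible* if

$$
\|q_I-\Pi_I(q_{I'}+q_{I''})\|\le3\eta \tag{3.1}
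$$

for each arc $I$ with halves $I'$ and $I''$, and if

$$
|\langle q_{I_\mu^\pm},\psi_\mu\rangle-a_\mu^\pm|\le3s_\mu \tag{3.2}
$$

for each $\mu$ in a wall. Put

$$
z_\mu=\begin{cases}|\theta^0_\mu+a_\mu^-+a_\mu^+|+6s_\mu&\text{if }\mu\text{ is in a wall},\\ |\theta^0_\mu+\langle q_{I_\mu},\psi_\mu\rangle|&\text{otherwise.}\end{cases}
$$

The *cost* of the configuration is

$$
\sum_t\ell_t\{f^0_t+q_{\{t\}}(t)\}+\sum_\mu p_{|\mu|}\{(z_\mu-10\eta)_+\}. \tag{3.3}
$$

A cheapest feasible configuration can be found exactly. The variables inside an arc $I$ interact with the others only through $q_I$ and the descriptions at the two ends of $I$. For each value of this triple, tabulate the least cost of the losses, the wavelets of the second kind, and the walls inside $I$. The entry is infinite if the constraints for $I$ and its subarcs cannot be met.

The table for $I$ is obtained from those of its halves by minimizing over their two summaries and the description at the middle cut. At the root the halves share both end cuts, and the wavelets of the first kind are added.

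The algorithm runs this recursion for all $N$ shifts and keeps the cheapest configuration. It then forms

$$
\tilde\theta=\theta^0+W\sum_tq_{\{t\}}
$$

and returns the vector $\hat\theta$ obtained by soft-thresholding $\tilde\theta$ at $16N\eta$. This last step removes rounding errors, which a penalty that is discontinuous at zero would otherwise charge in full.

For the Haar basis with shift zero, all walls are empty, and (2.2) holds with $\varepsilon=0$ after $M^C$ operations. This case is essentially the recursion of Guha and Harb (2008).

## 4. AN ORACLE INEQUALITY FOR THE COMPUTED ESTIMATOR

Suppose that $Y=f+\xi$, with $\xi\sim N(0,\sigma^2I_n)$, is observed at any $n$ distinct grid points. Let $F$ be the criterion (1.1).

**Theorem 2.** Suppose that $p$ satisfies Condition P and $p(x)\ge\kappa\min(\lambda x,\lambda^2)$, where $0<\kappa\le1$ and $\lambda\ge8\kappa^{-1}\sigma\sqrt{\log(2N)}$. Let $\hat\theta$ be given by Theorem 1 with $\theta^0=0$, $\varepsilon=1/2$, and $\delta\le\sigma^2$. Then, for every $f\in\mathbb R^n$,

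$$
E\{\|A\hat\theta-f\|^2+3P(\hat\theta)\}\le\inf_{\|\theta\|\le B}\{3\|A\theta-f\|^2+7P(\theta)\}+36\sigma^2/\kappa.
$$

For SCAD with shape parameter $a$, we have $\kappa=1$ and $P(\theta)\le(a+1)\lambda^2\|\theta\|_0/2$. With the smallest permitted $\lambda$, each coefficient of the competitor costs $O(\sigma^2\log N)$. This is the order obtained by Donoho and Johnstone (1994) for equispaced data.

Bounds of this type are familiar for exact global minimizers (see Zhang and Zhang 2012), and the proof uses standard tools. The purpose of Theorem 2 is to show that the accuracy in (2.2) is enough to retain them.

## 5. LOWER BOUNDS

The exponential time hypothesis (ETH) of Impagliazzo and Paturi (2001) asserts that 3-satisfiability requires time exponential in the number of variables. We use one consequence, due to Chen et al. (2006). Under ETH, there is no computable $g$ for which one can decide in time $g(m)v^{o(m)}$ whether a graph with $v$ vertices has a clique of size $m$.

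*Condition W.* The filter coefficients are algebraic, $h_0h_w\ne0$, and the scaling function $\varphi$, normalized by $\int\varphi=1$, is Hölder continuous and has orthonormal integer translates.

This holds for all Daubechies wavelets and Symmlets other than Haar.

In this section, $p$ is the SCAD, hard-thresholding, clipped $L_1$, or $L_0$ penalty, with $\lambda=1$ and any shape parameter rational. It is used at every level. Each of these penalties is positive on $(0,\infty)$ and equals a constant $p_\infty$ on some interval $[a_0,\infty)$. Time is measured on a Turing machine, with inputs in the number field generated by $\sqrt2$ and the filters. On the instances below, the algorithm of Section 3 needs only polynomial overhead in that model.

**Theorem 3.** Assume ETH, and fix a wavelet satisfying Condition W and one of these penalties. There is no computable $g$ for which an algorithm achieves (2.2) in time $g(\varepsilon)M^{o(\log(1/\varepsilon))}$. This holds even for $\theta^0=0$ and explicitly given piecewise linear losses.

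Thus the exponent in Theorem 1 has the right order. The losses used in the proof are nonconvex. The next result shows that the penalty alone already makes exact minimization hard.

**Theorem 4.** Under the same assumptions, let $F$ be the least squares criterion (1.1). No algorithm running in time polynomial in $N$, $B$, $\|Y\|$, and the input length can return, for all designs and data, a vector $\hat\theta$ with

$$
F(\hat\theta)\le\inf_{\|\theta\|\le B}F(\theta)+p_\infty/4.
$$

Because $P\le Np_\infty$, Theorem 4 also rules out a running time polynomial in both $M$ and $1/\varepsilon$ for least squares. For the Haar basis, the task in Theorem 4 is solvable in polynomial time by Section 3.3. The difference between Haar and smooth wavelets therefore lies in the problem itself.

## 6. DISCUSSION

The algorithm establishes what is computable in polynomial time. Its exponent is large, and we have not implemented it.

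Three questions remain. For least squares, our lower bounds do not exclude a running time $g(\varepsilon)M^C$. For bounded penalties, we do not know whether the dependence on $B$ can be removed. Finally, the method relies on cuts being single points, so it does not cover images or additive models.

## APPENDIX A: PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1.* At most $wR$ members of the wall are not deep. For these, let $a_\mu^\pm$ range over $\eta\mathbb Z\cap[-B,B]$. This gives at most $(3B/\eta)^{2wR}$ choices.

Let $i$ be a deep level. Write $T_i$ for the sum of $|u_\nu|$ over $\nu\in\mathcal W_x$ with $|\nu|\ge i$. Let $b_i$ be the vector of the at most $w$ coefficients $\langle\bar u,\phi_{i,k}\rangle$ whose cells cross $x$.

Fix $\mu\in\mathcal W_x$ of level $i$. Expand $\bar u$ in the orthonormal basis consisting of the $\phi_{i,k}$ and the wavelets of level at least $i$. Consider a member of this basis whose cell does not cross $x$. Its cell and that of $\psi_\mu$ each have at most $N/2$ points, so they meet on at most one side of $x$. It is therefore orthogonal to one of $\psi_\mu^\pm$. Being orthogonal to their sum, it is orthogonal to both. Hence

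$$
|\langle\bar u,\psi_\mu^\pm\rangle-\langle b_i,e_\mu^\pm\rangle|\le T_i, \tag{A.1}
$$

where $e_\mu^\pm$ is the known vector with entries $\langle\phi_{i,k},\psi_\mu^\pm\rangle$, and $\|e_\mu^\pm\|\le1$.

If the cell of $\phi_{i+1,k'}$ crosses $x$, so do the cells of all level-$i$ vectors in its expansion. Thus

$$
\|b_{i+1}-H_ib_i\|\le T_i, \tag{A.2}
$$

where $H_i$ is a known submatrix of an orthogonal matrix.

Let $s_i$ be the least of $\eta,2\eta,4\eta,\dots$ that is at least $T_i$. Then $s_i\le\eta+2T_i$, the sequence $(s_i)$ is nonincreasing, and $s_i\le S:=2\sqrt NB$. Round $b_i$ to a nearest point $\tilde b_i$ of the lattice with mesh $s_i/w$, so that $\|\tilde b_i-b_i\|\le s_i$. Put $s_\mu=s_i$ and $a_\mu^\pm=\langle\tilde b_i,e_\mu^\pm\rangle$. By (A.1), the error is at most $2s_i$.

It remains to list the possibilities without knowing $u$. The sequence $(s_i)$ is monotone, has at most $J$ terms, and takes at most $1+\log_2(S/\eta)$ values. There are at most $2NS/\eta$ such sequences. By (A.2),

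$$
\|\tilde b_{i+1}-H_i\tilde b_i\|\le3s_i.
$$

Given $(s_i)$ and $\tilde b_i$, this confines $\tilde b_{i+1}$ to a box with at most $(7ws_i/s_{i+1})^w$ lattice points. At the first deep level $i_0$ there are at most $(7wS/s_{i_0})^w$ choices. The product telescopes and is at most

$$
(7w)^{wJ}(S/\eta)^w\le(NB/\eta)^C.
$$

Enumerating these choices level by level produces $\mathcal D_x$. ∎

*Proof of Lemma 2.* By Condition P, $p_{|\mu|}\{T_\mu(u)\}$ is at most the sum of $p_{|\nu|}(|u_\nu|)$ over the indices $\nu$ in the definition of $T_\mu$.

For $\nu\in\mathcal W_x$, put $r_\nu=|\nu|-c-j(x)$, and put $r_\nu=-1$ if $\nu$ is in no wall. The term for $\nu$ is counted at most $w(r_\nu-R+1)_+$ times. For $r\ge0$, the event $r_\nu\ge r$ requires the cell of $\nu$ to cross an endpoint of an arc of depth $|\nu|-c-r$. Under a uniform shift, this has probability at most $wN_{|\nu|}/N_{|\nu|-c-r}\le2^{-r}$. Hence

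$$
E(r_\nu-R+1)_+\le\sum_{r\ge R}2^{-r}=2^{1-R}.
$$

Summing over $\nu$ proves the lemma. ∎

## APPENDIX B: PROOF OF THEOREM 1

*There is a cheap feasible configuration.* Fix $\theta$ such that $u=\theta-\theta^0$ has norm at most $B$. Choose a shift at which the sum in Lemma 2 is at most its average. Take descriptions from Lemma 1, and take each $q_I$ within $\eta$ of $\Pi_I(\bar u1_I)$.

Constraint (3.1) holds because $\Pi_I\Pi_{I'}=\Pi_I\Pi_{I''}=\Pi_I$. For $I=I_\mu^\pm$, the range of $\Pi_I$ contains $\psi_\mu$, so

$$
\langle\Pi_I(\bar u1_I),\psi_\mu\rangle=\langle\bar u,\psi_\mu^\pm\rangle.
$$

The left side of (3.2) is thus at most $\eta+2s_\mu\le3s_\mu$.

Outside the walls, $z_\mu\le|\theta_\mu|+\eta$. In a wall, $z_\mu\le|\theta_\mu|+10s_\mu$. In all cases,

$$
(z_\mu-10\eta)_+\le|\theta_\mu|+20T_\mu(u)1\{\mu\text{ deep}\}.
$$

By Condition P, Lemma 2, and the Lipschitz assumption, the cost (3.3) is at most

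$$
F(\theta)+40w2^{-R}P(u)+\Lambda N\eta\le F(\theta)+\varepsilon P(u)+\Lambda N\eta. \tag{B.1}
$$

*Every feasible configuration gives a good estimate.* Let $y=\sum_tq_{\{t\}}$. The quantity $\|q_I-\Pi_I(y1_I)\|$ vanishes at the leaves. By (3.1) and induction, it is at most $3\eta(|I|-1)$ for every arc. Together with (3.2), this gives $|\tilde\theta_\mu|\le z_\mu+6N\eta$ for all $\mu$.

After thresholding, $|\hat\theta_\mu|\le(z_\mu-10\eta)_+$. So $P(\hat\theta)$ is at most the second sum in (3.3). Also,

$$
\|W^T(\hat\theta-\tilde\theta)\|_1\le\sqrt N\|\hat\theta-\tilde\theta\|\le16N^2\eta\le1.
$$

All fitted values thus stay within $B+1$ of $f^0$, and $F(\hat\theta)$ exceeds the cost by at most $16\Lambda N^2\eta$. Combining this with (B.1) proves (2.2).

There are $N$ shifts and fewer than $2N$ arcs for each. A table update ranges over at most three summaries and three descriptions. The total work is $(NB/\eta)^{CR}\le M^{C\log(1/\varepsilon)}$, after enlarging $C$. If instead $R=J$, no index is deep, and the term $\varepsilon P(u)$ disappears. ∎

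## APPENDIX C: PROOF OF THEOREM 2

Put $\gamma=\kappa/8$. For a set $S$ of columns of $A$, let $\Pi_S$ project onto their span, and define

$$
Z=\max_S\{\|\Pi_S\xi\|^2/(4\gamma)-\gamma\lambda^2|S|\}.
$$

We have $E\exp\{\|\Pi_S\xi\|^2/(4\sigma^2)\}\le2^{|S|/2}$ and $\gamma^2\lambda^2\ge\sigma^2\log(2N)$. Therefore $Ee^{\gamma Z/\sigma^2}\le(1+1/N)^N\le e$, and $EZ\le\sigma^2/\gamma$.

We use Maurey's random rounding (Pisier 1981). Given $u$, independently round each coordinate with $|u_\mu|<\lambda$ to $0$ or $\lambda\operatorname{sgn}(u_\mu)$, preserving its mean. Call the result $\tilde u$. Then

$$
\langle\xi,A\tilde u\rangle\le\gamma\|A\tilde u\|^2+\gamma\lambda^2\|\tilde u\|_0+Z.
$$

The mean of $\|\tilde u\|_0$ is $k=\sum_\mu\min(|u_\mu|/\lambda,1)\le P(u)/(\kappa\lambda^2)$. The columns of $A$ have norm at most one, so the mean of $\|A\tilde u\|^2$ is at most $\|Au\|^2+\lambda^2k$. Averaging over the rounding gives, for all $u$,

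$$
\langle\xi,Au\rangle\le\|Au\|^2/8+P(u)/4+Z. \tag{C.1}
$$

By (2.2),

$$
\tfrac12\|A\hat\theta-f\|^2+P(\hat\theta)\le\tfrac12\|A\theta-f\|^2+\tfrac32P(\theta)+\sigma^2+\langle\xi,A(\hat\theta-\theta)\rangle.
$$

Apply (C.1) with $u=\hat\theta-\theta$, and use $P(u)\le P(\hat\theta)+P(\theta)$. This yields

$$
\|A\hat\theta-f\|^2+3P(\hat\theta)\le3\|A\theta-f\|^2+7P(\theta)+4\sigma^2+4Z.
$$

Taking expectations completes the proof. ∎

## APPENDIX D: ENCODING CLIQUES BY WAVELET CONSTRAINTS

Assume Condition W, with Hölder exponent $\alpha$. Rescale the grid to the circle $[0,1)$. Define $\Phi_{i,k}(t/N)=N_i^{1/2}\phi_{i,k}(t)$, and define $\Psi_\mu$ in the same way from $\psi_\mu$. We also allow $J=\infty$. In that case $\Phi_{i,k}$ is the periodization of $\varphi(2^ix-k)$, and similarly for $\Psi_\mu$. For a finitely supported signed measure $z$, write $\langle z,\Psi\rangle=\sum_xz(x)\Psi(x)$.

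We need three facts.

First, the identity

$$
\Phi_{i,k}(t/N)=\int\varphi\{2^{i-J}(t+y)-k\}\varphi(y)\,dy,
$$

with the first factor periodized, and its analogue for $\Psi$ show that

$$
\text{the level-}i\text{ functions for }J\text{ and for }\infty\text{ differ by at most }C2^{-\alpha(J-i)}. \tag{D.1}
$$

In particular, all these functions are bounded by a constant $K_0\ge1$.

Second, $\sum_k\Phi_{i,k}=1$, so $1/w\le\sum_k\Phi_{i,k}^2\le wK_0^2$. Orthogonality of the filters gives

$$
2\sum_k\Phi_{i+1,k}^2=\sum_k\Phi_{i,k}^2+\sum_k\Psi_{i,k}^2.
$$

Fix an integer $D$ with $2^D\ge2w^2K_0^2$. Telescoping gives $\sum_{i=j}^{j+D-1}2^i\sum_k\Psi_{i,k}^2\ge2^{j+D}/(2w)$ whenever $j+D\le J$. Hence, at every point $x$,

$$
|\Psi_\mu(x)|\ge1/(2w)\quad\text{for some }\mu\text{ with }j\le|\mu|<j+D. \tag{D.2}
$$

Third, we use the following theorem: for an orthonormal scaling function with support $[0,w]$, the functions $\varphi(\cdot+l)$, $0\le l<w$, are linearly independent on $[0,1]$ (Meyer 1991; Lemarié 1991; Lemarié-Rieusset and Malgouyres 1991).

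With Hölder continuity and (D.1), it gives a constant $K_1$ with the following property for all large $b$. Suppose that $2^i\ge4w$ and $J\ge i+b$. Let $Q$ be a half-open dyadic interval of level $i$, and let $X$ meet each of its dyadic subintervals of level $i+b$. Then

$$
\max\{|c_k|:\text{the cell of }\Phi_{i,k}\text{ contains }Q\}\le K_1\max_{X\cap Q}\Big|\sum_kc_k\Phi_{i,k}\Big|. \tag{D.3}
$$

**Lemma D.1.** There is a constant $b$ such that the following holds. Let $2^j\ge4w$, $i=j+D$, $J>i+b$, and $Z=\{\mu:j\le|\mu|<i\}$. Let $U$ be the circle, or an interval made of dyadic intervals of level $j$. Let $X\subset U$ be a finite set meeting every dyadic subinterval of $U$ of level $i+b$. Let $\beta_k$ be numbers that vanish unless the cell of $\Phi_{j,k}$ lies in $U$. Then there is a measure $\pi$ on $X$ such that

1. $\langle\pi,\Phi_{j,k}\rangle=\beta_k$ for all $k$, and $\langle\pi,\Psi_\mu\rangle=0$ for all $\mu\in Z$;
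2. for every nonempty proper subset $E$ of $X$, some $\mu\in Z$ has $\langle\pi1_E,\Psi_\mu\rangle\ne0$.

*Proof.* The equations in part 1 amount to prescribing all the numbers $\langle\pi,\Phi_{i,k}\rangle$. The prescribed value is zero if the cell of $\Phi_{i,k}$ misses $U$. The other $\Phi_{i,k}$ are linearly independent on $X$, by (D.3). So the solutions form a nonempty affine space, parallel to the orthogonal complement in $\mathbb R^X$ of the span of the $\Phi_{i,k}$.

Given $E$, there are points $x\in E$ and $x'\in X\setminus E$ within distance $2^{1-i-b}$ of each other. Choose $\mu\in Z$ for $x$ by (D.2). Suppose that $\Psi_\mu1_E=\sum c_k\Phi_{i,k}$ on $X$. By (D.3), the relevant $|c_k|$ are at most $K_0K_1$. Comparing the values at $x$ and $x'$ gives $1/(2w)\le C2^{-\alpha b}$, which is false for large $b$.

Hence $\pi\mapsto\langle\pi1_E,\Psi_\mu\rangle$ is not constant on the solution space. Finitely many proper affine subspaces cannot cover that space, so some solution satisfies part 2. ∎

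Part 2, applied to single points, shows that $\pi$ has no zero entry. For dyadic $X$, such a $\pi$ can be computed by exact linear algebra and a search over integer combinations. This includes $J=\infty$. Indeed, the vector of values of $\varphi$ at the integers is the limit of the cascade iteration. It is therefore a spectral projection, for the eigenvalue one, of a vector over our number field. The refinement equation then gives all dyadic values.

We also use a greedy construction. Let $\Gamma$ be a finite set of nonzero reals, with least modulus $\gamma_0$, and let $T$ and $K$ be positive integers. Then there are positive integers $\zeta_1,\dots,\zeta_T$ such that

$$
\text{every sum of }1\text{ to }K\text{ terms }\gamma\zeta_l,\text{ with }\gamma\in\Gamma\text{ and distinct }l,\text{ has modulus at least }1. \tag{D.4}
$$

To see this, choose them in turn. Each must avoid at most $(1+|\Gamma|T)^K(1+2/\gamma_0)$ integers.

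Now fix a graph with $v$ vertices and at least one edge, and a clique size $m\ge2$. Call a quantity *moderate* if it is at most $g(m)v^C$ for a computable $g$. Put $\Delta=D+b+1+\lceil\log_2(4w)\rceil$.

**Lemma D.2.** Let $J=(m+1)\Delta$ or $J=\infty$. In moderate time one can construct a set $X$ of multiples of $2^{-(m+1)\Delta}$, a nonempty set $Z$ of wavelets of levels below $(m+1)\Delta$, and nonempty lists $\mathcal L_x$, $x\in X$, each of at most $v^2$ moderate numbers, with these properties.

1. If there is an $m$-clique, some $z\in\prod_x\mathcal L_x$ has $\langle z,\Psi_\mu\rangle=0$ for all $\mu\in Z$.
2. If some $z\in\prod_x\mathcal L_x$ has $|\langle z,\Psi_\mu\rangle|<1$ for all $\mu\in Z$, there is an $m$-clique.
3. Each $x\in X$ has $\Psi_\mu(x)\ne0$ for some $\mu\in Z$ whose cell contains at most $K_2=w2^{D+b+1}$ points of $X$.

*Proof.* For $r=1,\dots,m$, put

$$
j_r=r\Delta,\qquad d_r=2^{-(j_r+D+b+1)},\qquad Z_r=\{\mu:j_r\le|\mu|<j_r+D\}.
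$$

We build a set $X_r$ of multiples of $d_r$. Each of its points has one or two *owners* in $\{1,\dots,r\}$. For each $i\le r$ we also build a measure $u_i^r$, supported exactly on the points owned by $i$. Start with $X_0=\emptyset$.

At stage $r$, replace each $x\in X_{r-1}$ by a *cloud*, consisting of the even multiples of $d_r$ in $U_x=[x-w2^{-j_r},x+w2^{-j_r})$. The points of the cloud inherit the owners of $x$. Let $\pi_x$ be the measure on the cloud given by Lemma D.1 with $j=j_r$ and $\beta_k=\Phi_{j_r,k}(x)$. Define

$$
u_i^r=\sum_xu_i^{r-1}(x)\pi_x\qquad(i<r).
$$

Because $d_{r-1}\ge4w2^{-j_r}$, no cell of $Z_r$ meets two of the intervals $U_x$.

Next, let $r$ own all odd multiples of $d_r$. For each $i<r$, let it also own one cloud point previously owned by $i$ alone. Clouds have more than one point, so every owner keeps an unshared point for the next stage. Obtain $u_r^r$ on the points owned by $r$ from Lemma D.1, with $U$ the circle and $\beta=0$.

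The wavelets of $Z_1,\dots,Z_{r-1}$ lie in the span of the $\Phi_{j_r,k}$. Their inner products are therefore unchanged when points are replaced by clouds, and they annihilate $u_r^r$. By induction, each $u_i^r$ is annihilated by all of $Z_1,\dots,Z_r$. Set $X=X_m$ and $Z=\bigcup_r Z_r$. Every pair of owners shares a point of $X$. A cell of $Z_r$ contains at most $K_2$ points of $X_r$, so (D.2) gives part 3.

Let $\Gamma$ consist of all nonzero numbers $\langle u_i^r1_E,\Psi_\mu\rangle$ with $\mu\in Z_r$ and $E\subset X_r$. This set does not depend on the graph. By (D.4) with $K=2K_2$, choose moderate integers $\zeta_{i,a}$, indexed by owners $i$ and vertices $a$. Define

$$
\mathcal L_x=\begin{cases}\{u_i^m(x)\zeta_{i,a}:a\text{ a vertex}\}&\text{if }i\text{ alone owns }x,\\ \{u_i^m(x)\zeta_{i,a}+u_{i'}^m(x)\zeta_{i',a'}:aa'\text{ an edge}\}&\text{if }i\text{ and }i'\text{ own }x.\end{cases}
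$$

If $a_1,\dots,a_m$ is a clique, then $z=\sum_i\zeta_{i,a_i}u_i^m$ proves part 1.

For part 2, a *labeling* at stage $r$ assigns a vertex to each owner of each point of $X_r$. Let $E_{i,a}$ be the set of points at which owner $i$ has label $a$. The measure of the labeling is

$$
z=\sum_{i,a}\zeta_{i,a}u_i^r1_{E_{i,a}}.
$$

We claim that if $|\langle z,\Psi_\mu\rangle|<1$ on $Z_1\cup\dots\cup Z_r$, then each owner uses only one label.

For $\mu\in Z_r$, at most $2K_2$ of the numbers $\langle u_i^r1_{E_{i,a}},\Psi_\mu\rangle$ are nonzero. By (D.4), they must all vanish. Part 2 of Lemma D.1 now shows that owner $r$ uses one label. Since no cell of $Z_r$ meets two clouds, it also shows that each earlier owner uses one label on each of its clouds.

The labeling therefore descends to stage $r-1$. The measure of the descended labeling has the same inner products with $Z_1,\dots,Z_{r-1}$, and the claim follows by induction.

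Every $z\in\prod_x\mathcal L_x$ is the measure of a stage-$m$ labeling in which the two labels at each shared point are adjacent. By the claim, the hypothesis of part 2 yields $m$ pairwise adjacent vertices. ∎

## APPENDIX E: PROOF OF THEOREM 3

Apply Lemma D.2 with $J=(m+1)\Delta$. Put $\mathcal L_t=\{0\}$ at grid points outside $X$, and multiply all lists by $\sqrt N$. A clique then gives a list vector $z$ with $(Wz)_\mu=0$ on $Z$. Conversely, a list vector with $|(Wz)_\mu|<1$ on $Z$ gives a clique.

Let $H$ be a moderate bound on the norms of all list vectors. Set $o_\mu=0$ on $Z$ and $o_\mu=H+a_0+1$ elsewhere. Define

$$
\ell_t(y)=2Np_\infty\operatorname{dist}\{y-(W^To)_t,\mathcal L_t\},\qquad F_0=(N-|Z|)p_\infty,
$$

and take a moderate $B\ge\|o\|+H$.

If there is a clique, then $\theta=o+Wz$ satisfies $\|\theta\|\le B$ and $F(\theta)=P(\theta)=F_0$.

Conversely, suppose that $F(\theta)<F_0+p(1/2)$. This bound is at most $Np_\infty$, so some list vector $z$ has $\|\theta-o-Wz\|<1/2$. Every coefficient outside $Z$ then exceeds $a_0$, and together they cost $F_0$. Hence $|\theta_\mu|<1/2$ on $Z$. It follows that $|(Wz)_\mu|<1$ on $Z$, and there is a clique.

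Thus any $\hat\theta$ satisfying (2.2) with $\delta=p(1/2)/3$ and $\varepsilon=\delta/(Np_\infty)$ decides the clique problem. Here $\log(1/\varepsilon)$ is of order $m$ and $M$ is moderate. A running time $g(\varepsilon)M^{o(\log(1/\varepsilon))}$ would give time $g'(m)v^{o(m)}$ for cliques, contrary to ETH. ∎

## APPENDIX F: PROOF OF THEOREM 4

*Step 1: A binary system.* Apply Lemma D.2 with $J=\infty$, and let $H\ge1$ be a moderate bound on the list elements. Introduce variables $y_{x,l}\in\{0,1\}$ for $l\in\mathcal L_x$, and put

$$
z(x)=\sum_ly_{x,l}(l+\omega_x)-\omega_x=(n_x-1)\omega_x+\sum_ly_{x,l}\,l,\qquad n_x=\sum_ly_{x,l}.
$$

To choose the $\omega_x$, apply (D.4) with $K=K_2$ to the nonzero numbers $k\Psi_\mu(x)$, where $|k|\le v^2$ is an integer, $\mu\in Z$, and $x\in X$. Then multiply the resulting integers by $\lceil1+K_0K_2v^2H\rceil$.

By part 3 of Lemma D.2, the inequalities $|\langle z,\Psi_\mu\rangle|<1$, $\mu\in Z$, now force $n_x=1$ for every $x$. In that case $z$ is a list vector.

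Index the binary variables by $s=1,\dots,S$. We have obtained a system

$$
\sum_sy_s\rho_s\Psi_\mu(x_s)=\beta_\mu\qquad(\mu\in Z), \tag{F.1}
$$

in which $S$, $\rho_s\ge1$, and $|\beta_\mu|$ are moderate. It has a binary solution if there is a clique. Otherwise, every binary vector misses some equation by at least one.

*Step 2: The design.* Let $J_1\ge(m+1)\Delta$ be an integer to be chosen. Put $L=wJ_1+3$ and $J=J_1+2LD$. Move the $x_s$, each by at most $(S+1)2^{c-J_1}$, to distinct multiples $t_s/N$ of $2^{c-J_1}$. No cell of level $J_1$ or higher contains two of these points. The design consists of all grid points other than the $t_s$.

Define

$$
\tau=\Big\lceil a_0+\sqrt{2p_\infty\{S(wJ+1)+1\}}\Big\rceil,\qquad Q_{\mu s}=4\tau\rho_s\sqrt N\psi_\mu(t_s).
$$

The data will be $Y=Ao$ for a vector $o$ of offsets. Every $\theta$ can then be written as

$$
\theta=o+Qy+r,\qquad y\in\mathbb R^S,\quad\|r\|=\|Y-A\theta\|.
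$$

Say that $\mu$ *sees* $s$ if $Q_{\mu s}\ne0$. Call $\mu$ *cheap* at $y$ if $|(o+Qy)_\mu|<\tau$.

*Step 3: The offsets.* For $\mu\in Z$, put $o_\mu=-4\tau2^{|\mu|/2}\beta_\mu$. Any other wavelet that sees no $s$ receives offset zero.

For each $s$, use (D.2) to select $2L$ wavelets of levels at least $J_1$ with $|Q_{\mu s}|\ge2\tau2^{J_1/2}/w$. Give $L$ of them offset $0$ and the other $L$ offset $-Q_{\mu s}$. These can be cheap only when $y_s$ is within $\eta_1=(w/2)2^{-J_1/2}$ of $0$ or of $1$, respectively. We shall have $\eta_1<1/2$. Call $s$ *loose* if $y_s$ is within $\eta_1$ of neither value.

Every remaining wavelet receives an offset of at least $\tau+2\sum_s|Q_{\mu s}|$. Such a wavelet can be cheap only if it sees a loose $s$.

Among the remaining wavelets of level at least $J_1$ that see a given $s$, we further arrange that no two are cheap at once. To do so, treat them in decreasing order of $|Q_{\mu s}|$. Each earlier choice excludes an interval of length at most $4\tau$ for the new offset. An increase of $O(\tau wJ)$ in that offset therefore suffices.

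*Step 4: The resolution.* By (D.1) and Hölder continuity, there is a number $e$, at most a moderate multiple of $2^{-\min(\alpha,1/2)J_1}$, with the following property. If $y$ is within $\eta_1$ of a binary vector $y'$ in each coordinate, then

$$
\Big|\frac{(o+Qy)_\mu}{4\tau2^{|\mu|/2}}-\Big\{\sum_sy_s'\rho_s\Psi_\mu(x_s)-\beta_\mu\Big\}\Big|\le e\qquad(\mu\in Z), \tag{F.2}
$$

where $\Psi_\mu$ is the function used in (F.1).

Since $\tau^2=O(SJ_1)$, we can choose $2^{J_1}$ moderate and large enough that Step 2 is possible, $\eta_1<1/2$, $e\le1/2$, and

$$
16\tau^22^{(m+1)\Delta}|Z|e^2\le p_\infty. \tag{F.3}
$$

Because $J\le CJ_1$, the quantities $N$, $\|o\|$, and $\|Y\|$ are moderate.

*Step 5: The gap.* Let $n_0\le S(wJ+1)$ be the number of wavelets outside $Z$ that see some $s$. Put $F_0=p_\infty(n_0-LS)$.

If there is a clique, take a binary solution $y$ of (F.1). Obtain $\theta$ from $o+Qy$ by setting the coordinates in $Z$ to zero. Of the wavelets selected in Step 3, $LS$ have coefficient zero, so $P(\theta)\le F_0$. By (F.2) and (F.3), $\|Y-A\theta\|^2\le p_\infty$. Hence $F(\theta)\le F_0+p_\infty/2$. Moreover, $\|\theta\|\le B$ for a moderate $B$ that can be fixed in advance.

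Conversely, suppose that $F(\theta)<F_0+p_\infty$. Then $\|r\|\le\tau-a_0$, so each wavelet that is not cheap costs $p_\infty$.

We count the cheap wavelets among the $n_0$. An index $s$ that is not loose accounts for at most $L$. A loose index accounts for at most one of level at least $J_1$ and at most $wJ_1+1$ of lower level, hence at most $L-1$ in all. Therefore

$$
F(\theta)\ge F_0+p_\infty\#\{\text{loose }s\}+p_\infty\#\{\mu\in Z\text{ not cheap}\}.
$$

So no index is loose, and every $\mu\in Z$ is cheap. By (F.2), the binary vector nearest to $y$ satisfies (F.1) to within $1/4+e<1$. Hence there is a clique.

An algorithm as in the theorem would thus decide the clique problem in moderate time, contrary to ETH. ∎
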